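\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\BR}{\operatorname{BR}}

\title{An exact criterion for the convergence of fictitious play in $3\times3$ games without internal indifferent point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem about fictitious play is to determine the games in which it converges to Nash equilibrium (NE). Wu, Mu and Yang stated that continuous-time fictitious play (CFP) approaches equilibrium in every $3\times3$ game without internal indifferent point (IIP). We show that this statement fails on an open set of games, and we replace it by a necessary and sufficient condition. In a nondegenerate $3\times3$ game without IIP, every CFP converges to an NE at rate $O(1/t)$, unless the payoffs satisfy explicit sign conditions and an explicit cubic has a sufficiently large root. In those exceptional games there are one or two closed octagonal orbits, and every CFP converges to the NE or to one of them. For games with a unique NE we carry the criterion over to discrete time, apart from the case of a double root. We also show that CFP can cycle when exactly one player has an IIP.
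\end{abstract}

\section{Introduction}
Fictitious play (FP) was introduced by Brown \cite{brown} as a way to compute equilibria by repeated play. Each player keeps the frequencies of the opponent's past actions and replies optimally to them. The frequencies are known to approach the set of Nash equilibria (NE) in zero-sum games \cite{robinson} and potential games \cite{ms}. Under nondegeneracy they also do so in $2\times n$ games \cite{berger05} and, for continuous-time fictitious play (CFP), in quasi-supermodular games of size $3\times m$ or $4\times4$ \cite{berger07}.

Convergence can fail as soon as both players have three actions. Shapley \cite{shapley} gave the first example, and further $3\times3$ examples are studied in \cite{ssh,os}. These examples have a fully mixed NE. The stability of cycles of action profiles in general games is the subject of the recent paper \cite{bp}.

It is therefore natural to ask whether CFP converges in $3\times3$ games when full mixing is ruled out. Wu, Mu and Yang \cite{wmy} introduced the games \emph{without internal indifferent point} (IIP), in which no mixed strategy makes the opponent indifferent among all three actions. Their main theorem \cite[Theorem 3.1]{wmy} asserts that CFP approaches equilibrium in all of them. Their argument projects the dynamics to a plane, in the tradition of the geometrical proofs in \cite{mp,berger05}; see \cite{lmz} for recent work in that tradition when one player has two actions. They leave open the games in which just one player has an IIP.

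We find that the theorem of \cite{wmy} is false as stated, and we determine exactly when its conclusion holds. There are two difficulties. The first is that the projected motion is not an autonomous planar system, because the relative speed of the players depends on coordinates that the projection discards. We work instead with cumulative payoff differences. A trapping lemma and a piecewise linear Lyapunov function then exclude all best response patterns except two, which can be treated together.

The second difficulty is that the Poincar\'e map of the remaining games is only piecewise linear. A player might use the third action in some rounds and omit it in others. We write the map in coordinates which show that a nonconvergent trajectory eventually omits nothing. This reduces the question to the eigenvalues of one $3\times3$ matrix.

The paper makes three contributions. First, it gives a necessary and sufficient condition on the payoffs for every CFP to converge in a nondegenerate $3\times3$ game without IIP, together with a counterexample to \cite{wmy} that can be checked by hand. Second, it describes the limit of every trajectory in this class, whether or not the condition holds, and gives the rate of convergence to NE. Third, it treats discrete time when the NE is unique, and shows that convergence also fails in the class left open in \cite{wmy}.

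Several of our tools come from earlier work. The coding of CFP by a path of improving moves is due to Monderer and Sela \cite{msela}. Linear recursions for the lengths of runs along a given cycle go back to \cite{shapley} and to Krishna and Sj\"ostr\"om \cite{ks}. Our conserved quantity and Lyapunov function are modelled on the zero-sum Lyapunov function of \cite{hofbauer,harris}. What is new is the control of all itineraries in the class, and the criterion that results from it.

Section \ref{sec:pre} fixes notation and presents the counterexample. Section \ref{sec:main} states and proves the criterion. Section \ref{sec:further} compares it with \cite{wmy} and discusses discrete time and games with one IIP. Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Games and Nash Equilibrium}
Players A and B have $3\times3$ payoff matrices $A$ and $B$. Their mixed strategies $x,y$ lie in the simplex $\Delta$ with vertices $e_1,e_2,e_3$, and their payoffs are $x^TAy$ and $x^TBy$. We write $\BR_A(y)$ and $\BR_B(x)$ for the sets of pure best responses. The best response regions
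\[
Z^A_i=\{y\in\Delta: e_i\in\BR_A(y)\},\qquad Z^B_j=\{x\in\Delta: e_j\in\BR_B(x)\}
\]
are closed and convex. A profile $(x,y)$ is an NE if every action used with positive probability is a best response.

\begin{definition}[\cite{berger05,wmy}]
A game is \emph{nondegenerate} if each pure strategy has a unique best response. It is \emph{without IIP} if there is no $y\in\Delta$ for which the three entries of $Ay$ are equal, and no $x\in\Delta$ for which the three entries of $x^TB$ are equal.
\end{definition}

As in the main part of \cite{wmy}, all games below are nondegenerate. Let $\sigma(j)$ be A's best response to $e_j$ and $\tau(i)$ be B's best response to $e_i$. We write these maps as triples, such as $\sigma=(\sigma(1),\sigma(2),\sigma(3))$. Finally, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

\subsection{Fictitious Play}
Put $X(t)=tx(t)$ and $Y(t)=ty(t)$. A \emph{CFP} is a locally absolutely continuous path $(x,y):[t_0,\infty)\to\Delta\times\Delta$, with $t_0>0$, such that
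\begin{equation}\label{eq:cfp}
\dot X(t)\in\BR_A(y(t)),\qquad \dot Y(t)\in\BR_B(x(t))\qquad\text{for almost all }t.
\end{equation}
This is the usual system $\dot x\in(\BR_A(y)-x)/t$, $\dot y\in(\BR_B(x)-y)/t$, with ties between pure best responses broken arbitrarily. It is invariant under $t\mapsto ct$, so the value of $t_0$ is immaterial. In \emph{discrete-time fictitious play} (DFP), the derivatives in \eqref{eq:cfp} are replaced by $X(t+1)-X(t)$ and $Y(t+1)-Y(t)$, for $t=t_0,t_0+1,\dots$

\subsection{A Nonconvergent Game without IIP}
\begin{example}\label{ex:main}
Let
\[
A=\begin{bmatrix}21&-21&-1\\0&0&0\\-28&21&1\end{bmatrix},\qquad
B=\begin{bmatrix}-28&0&21\\28&0&-28\\1&0&-1\end{bmatrix}.
\]
\end{example}
The game is nondegenerate and all six regions have positive area. The only vectors of coordinate sum one that equalize the opponent's payoffs are $\bar y=(0,-\frac1{20},\frac{21}{20})$ and $\bar x=(0,-\frac1{27},\frac{28}{27})$. Both lie outside $\Delta$, so the game is without IIP.

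Start at $t_0=316$ from $X=(46,74,196)$ and $Y=(130,127.2,58.8)$, and play the profiles $ij$ in the table. Each line shows the cumulative payoffs at the end of the run. The payoffs $(AY)_2$ and $(X^TB)_2$ are always zero.
\[
\begin{array}{crrrrr}
\toprule
\text{profile}&\text{duration}&(AY)_1&(AY)_3&(X^TB)_1&(X^TB)_3\\
\midrule
\text{start}&&0&-910&980&-1302\\
11&35&735&-1890&0&-567\\
12&27&168&-1323&-756&0\\
13&168&0&-1155&-5460&3528\\
23&126&-126&-1029&-1932&0\\
22&49&-1155&0&-560&-1372\\
32&560&-12915&11760&0&-1932\\
31&420&-4095&0&420&-2352\\
21&195&0&-5460&5880&-7812\\
\bottomrule
\end{array}
\]
Each profile is a pair of best responses at both ends of its run, hence throughout it. After the eight runs, $X$ and $Y$ are exactly six times their initial values. Repeating the runs with durations multiplied by $6,6^2,\dots$ gives a CFP with $(x,y)(6t)=(x,y)(t)$. It stays away from the unique NE $x=y=(\frac12,\frac12,0)$, whose uniqueness is shown in Lemma \ref{lem:unique}. This contradicts \cite[Theorem 3.1]{wmy}.

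\section{Main Results and Methods}\label{sec:main}
Throughout this section the game is nondegenerate and without IIP.

\subsection{Exceptional Games and Main Results}
Call an action \emph{active} if its region is nonempty. Inactive actions are never played. The following lemma, proved in Appendix \ref{app:strips}, makes precise the picture of three strips used in \cite{wmy}.

\begin{lemma}\label{lem:strips}
If A has three active actions, they can be numbered, uniquely up to reversal, so that the forms $p(y)=(Ay)_2-(Ay)_1$ and $\hat p(y)=(Ay)_3-(Ay)_2$ satisfy
\[
Z^A_1=\{p\le0\},\qquad Z^A_2=\{p\ge0\ge\hat p\},\qquad Z^A_3=\{\hat p\ge0\},
\]
and
\begin{equation}\label{eq:sep}
p(Y)\le0\ \Longrightarrow\ \hat p(Y)<0\qquad\text{for all }Y\in\mathbb R^3_{\ge0}\setminus\{0\}.
\end{equation}
The same holds for B, with forms $q(x)$ and $\hat q(x)$.
\end{lemma}

We call $p,\hat p,q,\hat q$ the \emph{switching functions}. A player with two active actions has just one, and a player with one active action has none. By nondegeneracy, no switching function vanishes at a pure strategy. Along a CFP we evaluate them at $X(t)$ and $Y(t)$.

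Suppose that all actions are active, $\sigma(1)=1$ and $\tau(1)=3$. After multiplying each switching function by a positive constant, we can write
\begin{equation}\label{eq:form}
\begin{aligned}
p&=-y_1+a_2y_2+a_3y_3,&\qquad q&=x_1-b_2x_2-b_3x_3,\\
\hat p&=-y_1+\hat a_2y_2+\hat a_3y_3,&\hat q&=x_1-\hat b_2x_2-\hat b_3x_3.
\end{aligned}
\end{equation}
Put $c_j=a_j-\hat a_j$ and $d_i=\hat b_i-b_i$. Applying \eqref{eq:sep} to $a_je_1+e_j$, and its analogue for B to $\hat b_ie_1+e_i$, gives
\begin{equation}\label{eq:cd}
a_j>0\Rightarrow c_j>0,\qquad \hat b_i>0\Rightarrow d_i>0 .
\end{equation}

\begin{definition}
The game is of \emph{type L} if all actions are active and, after possibly interchanging the players and reversing their numberings,
\[
\sigma\in\{(1,3,2),(1,3,3)\},\qquad\tau=(3,1,1).
\]
\end{definition}
Equivalently, the switching functions have the form \eqref{eq:form} with
\begin{equation}\label{eq:L}
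a_2>\hat a_2>0,\qquad a_3>\max(\hat a_3,0),\qquad \hat a_3\ne0,\qquad \hat b_2>b_2>0,\qquad \hat b_3>b_3>0 .
\end{equation}
These open conditions themselves imply \eqref{eq:sep} for both players, hence also the absence of IIP and nondegeneracy.

\begin{lemma}\label{lem:unique}
A game of type L has a unique NE. In it each player uses exactly the actions $1$ and $2$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be an NE. If $x_1=0$, then $q(x)<0$, so $y=e_1$ and $x=e_1$, which is absurd. Hence $p(y)\le0$, which gives $x_3=0$ and $y_1>0$. Then $q(x)\le0$, which gives $y_3=0$ and $x_2>0$. Consequently $p(y)=0$, $y_2>0$ and $q(x)=0$. These equations determine $(x,y)$.
\end{proof}

The NE identifies action $1$ of each player, and $\sigma(1)=1\neq\tau(1)$ distinguishes the players. So a game of type L determines its coefficients in \eqref{eq:form}. Define
\begin{equation}\label{eq:const}
\begin{aligned}
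\delta_1&=\frac{c_2(1+b_2)}{a_2},&
\kappa_1&=\frac{(a_2-a_3)d_2}{a_3\hat b_2},&
\eta_1&=\frac{(\hat a_2-a_3)d_2-b_2c_3(1+\hat b_2)}{a_3\hat b_2},\\
\delta_2&=\frac{d_2(1+a_2)}{b_2},&
\kappa_2&=\frac{(b_2-b_3)c_2}{\hat a_2b_3},&
\eta_2&=\frac{(\hat b_2-b_3)c_2-a_2d_3(1+\hat a_2)}{\hat a_2b_3}.
\end{aligned}
\end{equation}
Let $\gamma_i=\delta_i+\eta_i$ and $\omega=a_2\delta_1\delta_2/\hat a_2$, and let
\[
\chi(\lambda)=(\lambda-1)^3-(\gamma_1\gamma_2-\kappa_1\delta_2-\kappa_2\delta_1)\lambda(\lambda-1)+\kappa_1\delta_1\gamma_2\lambda+\kappa_2\delta_2\gamma_1\lambda^2 .
\]

\begin{definition}
A game is \emph{exceptional} if it is of type L, the numbers $\kappa_1,\kappa_2,\gamma_1,\gamma_2$ are positive, and $\chi$ has a real root $\lambda>1$ with $(\lambda-1)^2>\omega\lambda$.
\end{definition}

In an exceptional game $\chi(0)=-1$ and $\chi(1)>0$. Thus $\chi$ has one root in $(0,1)$ and two roots $\lambda_-\le\lambda_+$ in $(1,\infty)$. Our main result is the following.

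\begin{theorem}\label{thm:main}
Consider a nondegenerate $3\times3$ game without IIP. Every CFP approaches equilibrium if and only if the game is not exceptional. More precisely:
\begin{enumerate}
\item If the game is not exceptional, every CFP converges to a single NE, and its distance to that NE is $O(1/t)$.
\item If the game is exceptional, there are two CFPs with $(x,y)(\lambda_\pm t)=(x,y)(t)$ that trace closed octagons $\Gamma_\pm$, along the profiles
\begin{equation}\label{eq:oct}
11\to12\to13\to23\to22\to32\to31\to21\to11 .
\end{equation}
They coincide if $\lambda_-=\lambda_+$. Every CFP either converges to the unique NE at rate $O(1/t)$ or has limit set $\Gamma_-$ or $\Gamma_+$.
\item The exceptional games with $\lambda_-<\lambda_+$ form a nonempty open set of payoff pairs. In each of them $\Gamma_+$ attracts a nonempty open set of initial points.
\end{enumerate}
\end{theorem}

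The constant in $O(1/t)$ may depend on the trajectory. The next subsection sets up the method. Section \ref{sec:I} reduces the theorem to games of type L, and Section \ref{sec:II} treats those games.

\subsection{Itineraries}
Arrange the profiles $ij$ of active actions in a grid of \emph{cells}, with row $i$ and column $j$. If $\sigma(j)\ne i$, draw an arrow from $ij$ to its neighbour in column $j$ in the direction of row $\sigma(j)$. If $\tau(i)\ne j$, draw an arrow to its neighbour in row $i$ in the direction of column $\tau(i)$. Two adjacent cells are joined by exactly one arrow. It records the direction in which the switching function between them moves while either cell is played. A cell with no outgoing arrow is \emph{absorbing}. For type L the diagram is
\[
\begin{array}{ccccc}
11&\to&12&\to&13\\
\uparrow&&\downarrow&&\downarrow\\
21&\leftarrow&22&\leftarrow&23\\
\uparrow&&\downarrow&&\updownarrow\\
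31&\leftarrow&32&\leftarrow&33
\end{array}
\]
where the direction between $23$ and $33$ depends on $\sigma(3)$.

A \emph{block} consists of the four cells in two adjacent rows and two adjacent columns. Let $f(Y)$ and $g(X)$ be the switching functions between its rows and between its columns. While a CFP plays in the block, $f$ and $g$ have nonzero derivatives almost everywhere, so they vanish only on a null set of times. Hence $\dot f=\alpha_{\operatorname{sgn}g}$ and $\dot g=\beta_{\operatorname{sgn}f}$ almost everywhere, for nonzero constants $\alpha_\pm,\beta_\pm$. It follows that the Lipschitz function
\begin{equation}\label{eq:H}
H=\alpha_{\operatorname{sgn}g}\,g-\beta_{\operatorname{sgn}f}\,f
\end{equation}
is constant during this time. The block is \emph{cyclic} if its arrows form a directed cycle. In that case the two terms of $H$ have a common fixed sign. Then $H$ vanishes only at $f=g=0$, and its other level sets are quadrilaterals with one vertex on each half-axis.

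\begin{lemma}\label{lem:walk}
Every CFP plays the cells of a finite or infinite walk along the arrows, called its \emph{itinerary}, with finitely many steps in bounded time. Some cells may have duration zero, but no two consecutive ones do. Each cell is a pair of best responses on its closed time interval.
\end{lemma}
\begin{proof}
Near a time $t^*$, only actions that are best responses at $t^*$ can be played. If just one player is indifferent at $t^*$, the other plays a fixed action, so the vanishing switching function is linear in $t$ with nonzero slope.

If both are indifferent, play near $t^*$ lies in a block and $H=0$. Thus $f$ and $g$ have the same zeros. If there were two zeros, there would be an interval with $f=0$ at both ends and $fg\ne0$ inside. But $\dot f$ is a nonzero constant on such an interval. So $t^*$ is an isolated zero, and play is constant on each side of it.

A switch by one player follows an arrow. For a simultaneous switch from $ij$ to $i'j'$, the motion of $f$ before $t^*$ gives the arrow $ij\to i'j$, and the motion of $g$ after $t^*$ gives $i'j\to i'j'$. Insert $i'j$ with duration zero.
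\end{proof}

\begin{remark}\label{rem:exist}
A CFP exists for all time from any point at which at most one player is indifferent. The argument above prevents switches from accumulating. A double indifference is reached from a cell with two outgoing arrows in its block. That block is not cyclic, so it has a cell with no outgoing arrow inside the block, and playing this cell continues the CFP.
\end{remark}

A \emph{full turn} is a piece $C_0\to C_1\to C_2\to C_3\to C_0$ of an itinerary around a cyclic block.

\begin{lemma}[Trapping]\label{lem:trap}
\begin{enumerate}
\item If the itinerary is finite or eventually stays in a block, the CFP converges at rate $O(1/t)$ to an NE. This NE is pure or has a cyclic block as its support.
\item After a full turn, the itinerary never leaves the block.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A finite itinerary ends in an absorbing cell, which is a pure NE, and the claim follows. Otherwise the block is cyclic. Since $H$ is constant, $f(Y)$ and $g(X)$ are bounded. So are the coordinates of $X,Y$ outside the block. Dividing by $t$, we see that $(x,y)$ is within $O(1/t)$ of the unique profile supported on the block with $f=g=0$. This profile is an NE by Lemma \ref{lem:strips}.

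(2) Let $t_1$ be the time of the step $C_0\to C_1$. We have $H\ne0$, since otherwise both $C_1$ and $C_2$ would have duration zero. So $(f,g)$ moves around a quadrilateral. After the return to $C_0$, imagine that $C_0$ is played until the time $t_2$ at which $(f,g)$ regains its value at $t_1$. The increments of $X,Y$ on $[t_1,t_2]$ are nonnegative and nonzero, and $g,f$ vanish on them.

Let $h$ be a switching function that separates the block from a third action, signed so that $h\le0$ in the block. By \eqref{eq:sep}, $h$ is negative on the increment, so $h<0$ at $t_2$. If an arrow leaves $C_0$ across $h$, then $h$ increases in $C_0$. It is therefore negative during this visit up to $t_2$, and the arrow cannot be taken. The CFP cannot remain in $C_0$ after $t_2$, so its next step is $C_0\to C_1$. This completes another full turn, and induction applies.
\end{proof}

\subsection{Proof of Main Results, Part I: Reduction to Type L}\label{sec:I}
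Call a CFP \emph{persistent} if its itinerary is infinite and does not eventually stay in a block. By Lemma \ref{lem:trap}, all other CFPs converge at rate $O(1/t)$. A persistent itinerary contains no absorbing cell and no full turn.

\begin{proposition}\label{prop:reduce}
If a persistent CFP exists, the game is of type L. From some time on, its itinerary consists of \emph{rounds}
\begin{equation}\label{eq:round}
11,\ 12,\ [13,\,23],\ 22,\ [32,\,31],\ 21,
\end{equation}
in which each bracketed \emph{detour} is either made or omitted. Each detour is made infinitely often.
\end{proposition}

\begin{proof}
Write $t_{ij}$ for the duration of cell $ij$ in one circuit, and $t'_{ij}$ for its duration in the next. The relations between durations below say that a switching function has zero net change between two of its zeros.

\emph{Step 1: all three rows and all three columns are visited infinitely often.}
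This is essentially the known $2\times3$ case \cite{msela,berger05}. By symmetry, suppose that the itinerary eventually stays in two adjacent rows. Both outer columns are then visited infinitely often. Each is entered in one of the two rows and left in the other, and no row has arrows into both. Renaming the two rows, we get the cycle
\[
11\to12\to13\to23\to22\to21\to11 .
\]
Exchanging these rows and reversing the columns preserves this cycle, so we may assume that the remaining arrow is $12\to22$. Taking it at a late time forces a full turn. Hence the itinerary eventually follows the six-cycle.

Normalize $p,q,\hat q$ on these rows as in \eqref{eq:form}. Then $a_2,a_3,b_2,d_2>0$, and
\begin{gather*}
t_{11}=a_2t_{12}+a_3t_{13},\qquad t_{13}=\hat b_2t_{23},\qquad t_{21}=a_3t_{23}+a_2t_{22},\\
t'_{11}=b_2t_{21},\qquad t'_{11}+t'_{12}=\hat b_2(t_{22}+t_{21}).
\end{gather*}
Elimination gives $a_3t'_{13}=a_3t_{13}-(1+a_2)d_2t_{21}$. So the durations $t_{21}$ have a finite sum. By the same relations, so do all other durations. This contradicts Lemma \ref{lem:walk}.

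\emph{Step 2: up to symmetry, the game is of type L or has one of the patterns}
\[
\text{(I)}\quad\sigma=(1,2,3),\ \tau=(3,2,1);\qquad\quad
\text{(II)}\quad\sigma\in\{(1,3,2),(1,3,3)\},\ \tau=(3,2,1).
\]
If $\sigma(2)=\tau(2)=2$, then $22$ is absorbing, so the eight outer cells must form a directed cycle. Reversing the columns if necessary gives (I).

Otherwise we may interchange the players and reverse the rows to get $\sigma(2)=3$. Since row $1$ is entered, $\sigma$ takes the value $1$, and we may reverse the columns to get $\sigma(1)=1$.

Row $3$ is entered at $32$, or possibly at $33$ if $\sigma(3)=3$. If $\tau(3)=2$, or if $\tau(3)=\sigma(3)=3$, every entry leads to an absorbing cell. If $\tau(3)=3$ and $\sigma(3)=2$, an entry runs $22\to32\to33\to23$ and then stops or completes a full turn. If $\tau(3)=3$ and $\sigma(3)=1$, reverse the columns, which preserves $\sigma=(1,3,1)$. So we may assume $\tau(3)=1$.

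If $\tau(2)\ne3$, column $3$ can be entered only at $13$. Then $\tau(1)=3$, and $\sigma(3)\ne1$ because $13$ is not absorbing. This is (II) or type L. If $\tau(2)=3$, there are three cases.
\begin{itemize}
\item $\sigma(3)=2$. Every entry into column $3$ leads to the absorbing cell $23$.
\item $\sigma(3)=1$. Every entry into column $3$ leads to $13$, which is absorbing if $\tau(1)=3$. If $\tau(1)\ne3$, an entry runs $22\to23\to13\to12$ and then completes a full turn or is absorbed at $11$.
\item $\sigma(3)=3$. Row $1$ is entered only at $11$, so $\tau(1)\ne1$. Reversing the rows and interchanging the players gives type L.
\end{itemize}
In (I), (II) and type L, the form \eqref{eq:form} applies with $a_j,\hat b_i,b_3>0$. By \eqref{eq:cd}, all $c_j,d_i$ are positive.

\emph{Step 3: pattern (I) is impossible.}
Here $\hat a_2,b_2<0<\hat a_3$, and the itinerary repeats $11,12,13,23,33,32,31,21$. We have
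\begin{align*}
t_{11}&=a_2t_{12}+a_3t_{13},& t_{13}&=\hat b_2t_{23}+\hat b_3t_{33},\\
\hat a_3t_{33}&=|\hat a_2|t_{32}+t_{31},& b_3t_{31}&=|b_2|t_{21}+t'_{11}.
\end{align*}
So every duration is at most a constant times $t_{11}$, and $t'_{11}\le\frac{\hat a_3b_3}{a_3\hat b_3}t_{11}$. This factor is less than one. The total time is finite, a contradiction.

\emph{Step 4: in (II) and type L, cell $33$ is visited finitely often.}
Here $\hat a_2>0$. Consider
\begin{equation}\label{eq:W}
W=\hat b_2\hat p+(\hat b_3-\hat b_2)\hat p^{+}+(1+\hat b_2)p^{-}
+\hat a_2\hat q+(\hat a_3-\hat a_2)\hat q^{+}+(1+\hat a_2)q^{-}.
\end{equation}
Put $\hat a_1=\hat b_1=-1$ and $c_1=d_1=0$. In cell $ij$, the first three terms have total derivative $\hat b_i\hat a_j-(1+\hat b_2)c_j\mathbf 1_{i=1}$. The last three have total derivative $-\hat a_j\hat b_i-(1+\hat a_2)d_i\mathbf 1_{j=1}$. Hence
\begin{equation}\label{eq:Wdot}
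\dot W=-(1+\hat b_2)c_j\mathbf 1_{i=1}-(1+\hat a_2)d_i\mathbf 1_{j=1}.
\end{equation}
This is negative in $12,13,21,31$ and zero elsewhere.

If $\sigma(3)=2$, no arrow enters $33$. If $\sigma(3)=3$, then $\hat a_3>0$ and $W=\hat b_3\hat p+\hat a_3\hat q\ge0$ in $33$. Infinitely many visits would then make the total time in $12,13,21,31$ finite. Each complete stay in row $1$ satisfies $t_{11}=a_2t_{12}+a_3t_{13}$, so the total time in column $1$ would be finite. Then $p\to+\infty$ and row $1$ is abandoned, contrary to Step 1.

\emph{Step 5: pattern (II) is impossible.}
Here $b_2<0$. By Step 4 and the arrows, each late visit to $13$ is preceded by $22,32,31,21,11,12$. The durations in this stretch satisfy
\[
t_{31}=\hat a_2t_{32}\le a_2t_{32},\qquad t_{11}=b_3t_{31}+b_2t_{21}\le b_3t_{31},\qquad a_2t_{12}\le t_{11}.
\]
Thus $t_{11}+t_{12}\le b_3(t_{31}+t_{32})$. On the other hand, $\hat q\le0$ at the start of $32$ and $\hat q=0$ at the end of $12$. Therefore
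\[
t_{11}+t_{12}\ge\hat b_3(t_{32}+t_{31})+\hat b_2t_{21}.
\]
These bounds conflict, since $\hat b_3>b_3$ and $t_{31}+t_{32}>0$.

So the game is of type L. Deleting $33$ from its diagram leaves the rounds \eqref{eq:round}, and Step 1 shows that both detours recur.
\end{proof}

\subsection{Proof of Main Results, Part II: Games of Type L}\label{sec:II}
The quantities
\[
r=p-\hat p=c_2Y_2+c_3Y_3,\qquad s=q-\hat q=d_2X_2+d_3X_3
\]
are nondecreasing. At the start of a round, $p=0$ and $q\le0$, so $r,s>0$. We describe the switching functions at that moment by the \emph{state} $w=(n,K,m)$, where
\[
K=-q,\qquad m=K-a_2s,\qquad n=K-b_2r .
\]
Primes refer to the start of the next round. The cells of an omitted detour have duration zero.

\begin{proposition}[Poincar\'e map]\label{prop:map}
In every round \eqref{eq:round},
\begin{equation}\label{eq:dur}
\begin{gathered}
t_{11}=K,\qquad a_2t_{12}=K-m^+,\qquad a_3t_{13}=a_3\hat b_2t_{23}=m^+,\\
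b_3t_{31}=b_3\hat a_2t_{32}=(n')^+,\qquad b_2t_{21}=K'-(n')^+,
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:map}
\begin{aligned}
n'&=n-\delta_1K+\gamma_1m^+,\\
K'&=K+\kappa_1m^++\kappa_2(n')^+,\\
m'&=m-\delta_2K'+\gamma_2(n')^+ .
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Clearly $t_{11}=K$. The zeros of $\hat q$ and $\hat p$ give $t_{13}=\hat b_2t_{23}$ and $t_{31}=\hat a_2t_{32}$. With these, the zeros of $p$ and $q$ give
\begin{align}
K&=a_2t_{12}+a_3t_{13},& t_{21}&=a_3t_{23}+a_2t_{22}+c_2t_{32},\label{eq:p}\\
K'&=b_3t_{31}+b_2t_{21},& t_{12}+d_2t_{23}&=b_2t_{22}+b_3t_{32}.\label{eq:q}
\end{align}
At the start of $12$ we have $\hat q=-s$. So $t_{12}\le s$, with equality if the first detour is made. By \eqref{eq:p}, $m=a_3t_{13}\ge0$ if it is made, and $m\le0$ if not. At the start of $21$ we have $p\le r'$, because $r$ is constant in column $1$. So $t_{21}\le r'$, with equality if the second detour is made. By \eqref{eq:q}, $n'=b_3t_{31}\ge0$ if it is made, and $n'\le0$ if not. This proves \eqref{eq:dur}.

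Eliminating $t_{21},t_{22},t_{12}$ from \eqref{eq:p} and \eqref{eq:q} yields
\[
K'-K=(a_2-a_3)d_2t_{23}+(b_2-b_3)c_2t_{32}.
\]
Moreover,
\begin{align*}
r'-r&=c_2(t_{12}+t_{22}+t_{32})+c_3(1+\hat b_2)t_{23},\\
s'-s&=d_2(t_{23}+t_{22}+t_{21})+d_3(1+\hat a_2)t_{32}.
\end{align*}
Therefore
\begin{align}
n'-n&=-c_2(b_3t_{32}+b_2t_{22}+b_2t_{12})+\big[(a_2-a_3)d_2-b_2c_3(1+\hat b_2)\big]t_{23},\label{eq:n}\\
m'-m&=-d_2(a_3t_{23}+a_2t_{22}+a_2t_{21})+\big[(b_2-b_3)c_2-a_2d_3(1+\hat a_2)\big]t_{32}.\label{eq:m}
\end{align}
Remove $t_{22}$ from \eqref{eq:n} by \eqref{eq:q}, and from \eqref{eq:m} by \eqref{eq:p}. Using \eqref{eq:dur}, we obtain
\[
n'-n=-\delta_1(K-m^+)+\eta_1m^+,\qquad m'-m=-\delta_2\big(K'-(n')^+\big)+\eta_2(n')^+ .
\]
Together with the formula for $K'-K$, this is \eqref{eq:map}.
\end{proof}

\begin{proposition}\label{prop:linear}
If a persistent CFP exists, then $\kappa_1,\kappa_2,\gamma_1,\gamma_2>0$, and its states satisfy $0<m<K$ and $0<n<K$ in all late rounds.
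\end{proposition}
\begin{proof}
Number the rounds by $k$. We have $m_k,n_k<K_k$ because $r,s>0$. Also $K_k>0$, since otherwise $t_{11}=t_{12}=0$. Both detours recur, so each of $m_k\ge0$ and $n_k\ge0$ holds infinitely often. In rounds with the respective detour, $t_{12}=s$ and $t_{21}=r'$. Hence $\sum t_{12}=\sum t_{21}=\infty$.

If $\kappa_2\le0$, then \eqref{eq:m} gives $m'-m\le-a_2d_2t_{21}$. If $\gamma_2\le0$, then \eqref{eq:map} gives $m'-m\le-\delta_2b_2t_{21}$. In both cases $m_k\to-\infty$, which is impossible. Likewise $\kappa_1\le0$ gives $n'-n\le-b_2c_2t_{12}$, and $\gamma_1\le0$ gives $n'-n\le-\delta_1a_2t_{12}$. So the four constants are positive, and $K_k$ is nondecreasing.

Suppose that $m_{k+1}\le\min(0,m_k)$. Then $n_{k+2}<n_{k+1}$ by \eqref{eq:map}. Compare
\[
m_{k+2}-m_{k+1}=\gamma_2n_{k+2}^+-\delta_2K_{k+2}\qquad\text{with}\qquad m_{k+1}-m_k=\gamma_2n_{k+1}^+-\delta_2K_{k+1}\le0 .
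\]
The first difference is negative if $n_{k+2}\le0$, and is strictly smaller than the second if $n_{k+2}>0$. By induction $m$ stays negative from round $k+2$ on, which is impossible. Thus $m_{k+1}\le0$ always implies $m_k<m_{k+1}$, and then all earlier values of $m$ are negative. So $m$ is positive in every round that follows one with $m\ge0$.

Similarly, $n_{k+1}\le\min(0,n_k)$ gives $m_{k+1}<m_k$. Comparing consecutive differences $n_{k+1}-n_k=\gamma_1m_k^+-\delta_1K_k$ gives $n_{k+2}<n_{k+1}$. The same argument shows that $n$ is eventually positive.
\end{proof}

Let $M$ be the linear map obtained from \eqref{eq:map} by dropping the positive parts. With $z=\lambda-1$, the equation $Mw=\lambda w$ reads
\begin{equation}\label{eq:eig}
zn=\gamma_1m-\delta_1K,\qquad zK=\kappa_1m+\kappa_2\lambda n,\qquad zm=\lambda(\gamma_2n-\delta_2K).
\end{equation}
The determinant of this system is $\chi(\lambda)$. Since \eqref{eq:map} is unitriangular in $(n',K',m')$, $\chi$ is the characteristic polynomial of $M$, and $\det M=1$.

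Assume that $\kappa_i,\gamma_i>0$ and $\lambda>1$. The solutions of the first and third equations in \eqref{eq:eig} are the multiples of the vector $w(\lambda)$ given by
\[
n=z\delta_1+\lambda\gamma_1\delta_2>0,\qquad K=\lambda\gamma_1\gamma_2-z^2,\qquad m=\lambda(z\delta_2+\gamma_2\delta_1)>0 .
\]
The next lemma, proved in Appendix \ref{app:alg}, decides when this vector can be a state.

\begin{lemma}\label{lem:alg}
Let $\kappa_i,\gamma_i>0$, $\lambda>1$ and $\chi(\lambda)\le0$. Then $w(\lambda)$ satisfies
\[
(z^2-\omega\lambda)(K-m)>0 .
\]
If $K>m$, then also $K>n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (1).} It suffices to show that a game with a persistent CFP is exceptional. By Propositions \ref{prop:reduce} and \ref{prop:linear}, it is of type L with $\kappa_i,\gamma_i>0$, and some nonzero forward orbit of $M$ stays in the cone $\{0\le m\le K,\ 0\le n\le K\}$. The vectors with $K=1$ whose forward orbits stay in this cone form a nonempty compact convex set. Applying $M$ and renormalizing maps this set continuously into itself. Brouwer's theorem gives an eigenvector in it, with eigenvalue $\lambda>0$.

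The second equation of \eqref{eq:eig} gives $\lambda\ge1$. If $\lambda=1$, it gives $m=n=0$, which contradicts the first equation. So $\lambda>1$ and the eigenvector is a positive multiple of $w(\lambda)$. Since $K\ge m$, Lemma \ref{lem:alg} gives $z^2>\omega\lambda$. The game is exceptional.

\emph{Part (2), existence.} Let the game be exceptional. On $[\lambda_-,\lambda_+]$ we have $\chi\le0$, so $z^2-\omega\lambda$ has no zero there by Lemma \ref{lem:alg}. It is therefore positive at both roots. Fix either root $\lambda$. By the same lemma, $w(\lambda)$ satisfies $0<m<K$ and $0<n<K$.

From any $w\in\mathbb R^3$, define a \emph{formal round} as follows. Play the eight cells of \eqref{eq:oct}, ending them when
\[
q,\ \hat q,\ p,\ \hat q,\ \hat p,\ q,\ \hat p,\ p
\]
vanish, respectively, and allowing negative durations. The durations are linear in $w$. The algebra of Proposition \ref{prop:map} shows that the final state is $Mw$ and that \eqref{eq:dur} holds without positive parts. For $w=w(\lambda)$, the seven durations in \eqref{eq:dur} are therefore positive.

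To see that $t_{22}>0$, use in each cell the linear expression that \eqref{eq:W} takes in that cell. Consecutive expressions agree at each switch, and \eqref{eq:Wdot} holds. Since $\dot W=0$ in $22$, the net change of $W$ in the round is negative. This change equals $\lambda-1$ times the initial value. So $W$ is negative initially, and is still negative at the start of $22$. There $W=\hat b_2\hat p=-\hat b_2\hat a_2t_{22}$. Hence $t_{22}>0$.

Let $D(w)$ be the increment of $(X,Y)$ in the formal round from $w$, and start from
\[
(X_0,Y_0)=D(w(\lambda))/(\lambda-1).
\]
The vectors $X_0,Y_0$ are positive and have equal coordinate sums. The round multiplies each switching function by $\lambda$, so $(X_0,Y_0)$ has $p=0$ and state $w(\lambda)$. The round ends at $\lambda(X_0,Y_0)$.

We check that a formal round with positive durations, started from nonnegative $X,Y$, is a piece of CFP. From the signs of the slopes in \eqref{eq:L} and the prescribed zeros, $p$ is negative in row $1$ and positive elsewhere, apart from those zeros. In the same way $q$ is negative exactly in column $1$, and $\hat q$ is positive exactly in column $3$. The function $\hat p$ is positive in row $3$ and negative in $22$ and $21$. It is negative in row $1$ by \eqref{eq:sep}, and in $23$ because it is negative at both ends of that run. So all actions played are best responses. Only one switching function vanishes at each switch, so no other CFP starts from the same point during this round.

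Repeating the round at scales $\lambda,\lambda^2,\dots$ gives the required CFP.

\emph{Part (2), limit sets.} A CFP that is not persistent converges to the NE at rate $O(1/t)$. For a persistent one, discard the early rounds, so that $w_k=M^kw_0$ and both detours are always made. The third eigenvalue lies in $(0,1)$, while $K_k\ge K_0>0$. So $w_0$ has a nonzero component in the invariant plane belonging to $\lambda_\pm$. The eigenspaces are lines. The Jordan form therefore shows that, for one root $\lambda\in\{\lambda_-,\lambda_+\}$, we have $K_{k+1}/K_k\to\lambda$ and $w_k/K_k\to\bar w$, a positive multiple of $w(\lambda)$.

At the start of round $k$, $(X,Y)$ equals a constant plus $\sum_{l<k}D(w_l)$. Since $K_k$ grows geometrically, dominated convergence gives
\[
(X,Y)/K_k\ \longrightarrow\ \sum_{j\ge1}\lambda^{-j}D(\bar w)=D(\bar w)/(\lambda-1).
\]
The durations divided by $K_k$ converge to those for $\bar w$. So the polygon traced by $(x,y)$ in round $k$ converges to the corresponding octagon.

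\emph{Part (3).} Being exceptional with $\lambda_-<\lambda_+$ is an open condition, because simple roots vary continuously. In Example \ref{ex:main},
\[
(a_2,a_3,\hat a_2,\hat a_3)=(1,\tfrac1{21},\tfrac34,\tfrac1{28}),\qquad
(b_2,b_3,\hat b_2,\hat b_3)=(1,\tfrac1{28},\tfrac43,\tfrac1{21}).
\]
Hence $(\delta_1,\delta_2)=(\frac12,\frac23)$, $(\kappa_1,\kappa_2)=(5,9)$, $(\gamma_1,\gamma_2)=(\frac{15}4,12)$, $\omega=\frac49$, and
\[
\chi(\lambda)=(\lambda-6)\big(\lambda^2-\tfrac{35}3\lambda+\tfrac16\big).
\]
This game is exceptional, with $\lambda_-=6$ and $\lambda_+=(35+\sqrt{1219})/6\approx11.65$.

Finally, let $\lambda_-<\lambda_+$. Use coordinates $(\xi_0,\xi_-,\xi_+)$ in an eigenbasis of $M$ whose last vector is $w(\lambda_+)$. For small $\varepsilon>0$, all eight durations are positive on the cone
\begin{equation}\label{eq:cone}
\mathcal C=\{|\xi_0|+|\xi_-|\le\varepsilon\xi_+,\ \xi_+>0\}.
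\end{equation}
The map $M$ preserves $\mathcal C$, and the directions of its orbits there converge to that of $w(\lambda_+)$. Every CFP that starts near an interior point of the side $21$ of $\Gamma_+$ begins its first round in $\mathcal C$. By the preceding arguments its limit set is $\Gamma_+$.
\end{proof}

Lemma \ref{lem:unique} and the condition $\tau=(3,1,1)$ give tests that need no cubic.

\begin{corollary}\label{cor}
In a nondegenerate $3\times3$ game without IIP, every CFP converges to an NE at rate $O(1/t)$ if the game has a pure NE, or has more than one NE, or if $\sigma$ and $\tau$ are both bijections.
\end{corollary}

\section{Further Discussion}\label{sec:further}
\subsection{Comparison}
Corollary \ref{cor} confirms the conclusions of \cite{wmy} for games with a pure NE or several NEs, and adds a rate. The failure occurs among games with a unique mixed NE. Example \ref{ex:main} also gives a negative answer to the question in \cite[Section 2.3]{wmy}, whether nonconvergence requires an NE of full support.

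The gap lies in the projected dynamics \cite[equation (9)]{wmy}. A central projection has the form $\varphi=\ell_1/\ell_0$, with $\ell_0,\ell_1$ linear. If $\dot x=e_i-x$, then
\[
\frac{d}{dt}\varphi(x)=\frac{\ell_0(e_i)}{\ell_0(x)}\big(\varphi(e_i)-\varphi(x)\big).
\]
That equation of \cite{wmy} omits the factor $\ell_0(e_i)/\ell_0(x)$. The factor equals one for a parallel projection. In general it differs between the players and is not a function of the projected point. This is why the Poincar\'e map \eqref{eq:map} needs two variables after scaling, where a planar system would need one.

\subsection{Discrete-time Fictitious Play}
The theorem of \cite{wmy} concerns CFP only. Our criterion also governs DFP when the NE is unique.

\begin{theorem}\label{thm:dfp}
Consider a nondegenerate $3\times3$ game without IIP that has a unique NE.
\begin{enumerate}
\item If it is not exceptional, DFP converges to the NE for all initial data and all ways of breaking ties.
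\item If it is exceptional and $\lambda_-<\lambda_+$, there are initial data $(t_0,x(t_0),y(t_0))$ from which no DFP converges.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:dfp}. Its first part uses the standard comparison of DFP with a differential inclusion \cite{harris,bhs}.

\subsection{Games with One IIP}
Convergence also fails in the class left open in \cite[Section 5]{wmy}.

\begin{example}
Let
\[
A=\begin{bmatrix}3&-1&-4\\0&0&0\\-4&-1&3\end{bmatrix},\qquad
B=\begin{bmatrix}-32&0&-10\\4&0&8\\-5&0&-64\end{bmatrix}.
\]
\end{example}
The game is nondegenerate. Since $(Ay)_1+(Ay)_3<0=(Ay)_2$ on $\Delta$, Player A is never indifferent among all three actions. Player B is indifferent among all three at $\bar x=(4,37,4)/45$. Start at $t_0=78$ from $X=(4,66,8)$ and $Y=(33,27,18)$.
\[
\begin{array}{crrrrr}
\toprule
\text{profile}&\text{duration}&(AY)_1&(AY)_3&(X^TB)_1&(X^TB)_3\\
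\midrule
\text{start}&&0&-105&96&-24\\
11&3&9&-117&0&-54\\
12&9&0&-126&-288&-144\\
22&18&-18&-144&-216&0\\
23&48&-210&0&-24&384\\
33&6&-234&18&-54&0\\
32&18&-252&0&-144&-1152\\
22&36&-288&-36&0&-864\\
21&96&0&-420&384&-96\\
\bottomrule
\end{array}
\]
All runs consist of best responses, and together they multiply $(X,Y)$ by four. So this game has a nonconstant CFP with $(x,y)(4t)=(x,y)(t)$.

\section{Conclusions}\label{sec:con}
The absence of IIP does not force CFP to converge in $3\times3$ games, but it does permit a complete description of the dynamics. Among nondegenerate games without IIP, convergence fails exactly in the exceptional games, and the only limit sets other than equilibria are at most two explicit octagons.

Some questions remain. We have not treated degenerate games. In discrete time we have not treated games with several NEs or the boundary case $\lambda_-=\lambda_+$. For games with exactly one IIP we have shown that cycles occur, and an exact criterion is still to be found.

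\appendix
\section{Proof of Lemma \ref{lem:strips}}\label{app:strips}
Write $Z_i=Z_i^A$. Suppose that there are points $v_1\in Z_1\cap Z_2$, $v_2\in Z_2\cap Z_3$ and $v_3\in Z_3\cap Z_1$. By convexity, the segments $v_1v_2$, $v_2v_3$, $v_3v_1$ lie in $Z_2$, $Z_3$, $Z_1$ respectively. So $\operatorname{conv}\{v_i:i\in I\}\subseteq\bigcup_{i\in I}Z_i$ for every $I\subseteq\{1,2,3\}$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with this property have a common point. That point would be an IIP.

We can therefore number the actions so that $Z_1\cap Z_3=\emptyset$. Since $\Delta$ is connected, $Z_2$ meets both, so the numbering is unique up to reversal. The convex set $\{p\le0\}$ contains $Z_1$ and is covered by the disjoint closed sets $Z_1$ and $Z_3$. Hence it equals $Z_1$. Likewise $\{\hat p\ge0\}=Z_3$. The formula for $Z_2$ is its definition, and \eqref{eq:sep} says that $Z_1\cap Z_3=\emptyset$. \qed

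\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}
Put $S=K-m$, $R=K-n$ and $\rho=c_2/\hat a_2$. Then $1+\rho=a_2/\hat a_2$ and $\omega=(1+\rho)\delta_1\delta_2$. From \eqref{eq:const},
\begin{equation}\label{eq:two}
(1+\rho)\eta_1<\frac{a_2}{\hat a_2}\cdot\frac{(\hat a_2-a_3)d_2}{a_3\hat b_2}<\kappa_1,\qquad
\eta_2-\kappa_2<\frac{(1+a_2)c_2d_2}{\hat a_2b_3}=\delta_2(\kappa_2+\rho).
\end{equation}
For $w(\lambda)$, substitution gives $\chi(\lambda)=\kappa_1m+\kappa_2\lambda n-zK$. Thus the hypothesis and \eqref{eq:eig} give
\[
zK\ge\kappa_1m+\kappa_2\lambda n,\qquad zn=\eta_1m-\delta_1S,\qquad zm=\lambda(\eta_2n-\delta_2R).
\]
Recall that $m,n>0$ and $\lambda>z>0$. By the first inequality of \eqref{eq:two},
\begin{align*}
zR&\ge(\kappa_1-\eta_1)m+\kappa_2\lambda n+\delta_1S\\
&\ge\rho\eta_1m+\kappa_2zn+\delta_1S=z(\kappa_2+\rho)n+(1+\rho)\delta_1S .
\end{align*}
In particular $S>0$ implies $R>0$. By the second inequality of \eqref{eq:two},
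\[
zS\ge\kappa_1m+\lambda(\kappa_2-\eta_2)n+\lambda\delta_2R>\lambda\delta_2\big(R-(\kappa_2+\rho)n\big).
\]
Multiplying by $z$ and using the previous bound gives $z^2S>\lambda\omega S$. \qed

\section{Proof of Theorem \ref{thm:dfp}}\label{app:dfp}
\emph{Part (1).} A CFP exists by Remark \ref{rem:exist}, and it is not persistent by the proof of Theorem \ref{thm:main}. So by Lemma \ref{lem:trap} the unique NE is pure or has a cyclic block as its support.

Call a path \emph{relaxed} if it solves \eqref{eq:cfp} with the best response sets replaced by their convex hulls. The function $H$ of \eqref{eq:H} is still constant while a relaxed path plays in a block. Indeed, at almost every time with $f=0$ we have $\dot f=0$, so B mixes and $g=0$. The same holds with $f$ and $g$ exchanged, and $\dot H=0$ almost everywhere on $\{H=0\}$.

We claim that every relaxed path converges to the NE. Times at which exactly one player is indifferent are isolated, as in Lemma \ref{lem:walk}. Suppose that both are indifferent at $t^*$. If $\alpha_+\alpha_->0$ or $\beta_+\beta_->0$, then $f$ or $g$ is strictly monotone nearby, so $t^*$ is isolated among the times of double indifference. Otherwise the block is the support of an NE, so it is cyclic. Constancy of $H$ then makes the set of times with $f=g=0$ open as well as closed. In that case $f=g=0$ forever, only the block is played, and the path converges to the NE. If that case never occurs, ties happen at countably many times, the path is a CFP, and Theorem \ref{thm:main} applies. This proves the claim.

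Let $U(x,y)$ be the total probability of the actions outside the support of the NE. If the NE is mixed, add $|H|$ evaluated at $(x,y)$. Then $U$ is continuous and vanishes only at the NE. Near the NE only its own actions are best responses, so $tU$ is constant there along relaxed paths.

Interpolate $(X,Y)$ linearly along a DFP. If $T_k\to\infty$, the Arzel\`a--Ascoli theorem gives a subsequence of $(X(T_kt),Y(T_kt))/T_k$ that converges locally uniformly on $[1,\infty)$. The limit is relaxed: an action that is not a best response to the limit at time $t$ is unused near $t$ for large $k$. By the claim, $\liminf U=0$ along the DFP.

Suppose that $\limsup U>0$. For small $\varepsilon>0$ there are intervals $[T_k,T_k']$, with $T_k\to\infty$, on which $U$ goes from $\varepsilon$ to $2\varepsilon$ while staying between these values. The beliefs have speed $O(1/t)$, so $T_k'/T_k\ge1+\theta$ for a fixed $\theta>0$. A rescaled limit has $U=\varepsilon$ at $t=1$ and $\varepsilon\le U\le2\varepsilon$ on $[1,1+\theta]$. This contradicts the constancy of $tU$. Hence $U\to0$.

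\emph{Part (2).} Suppose that a DFP has just entered $11$, so that $p=O(1)$, with state $w$ in the cone $\mathcal C$ of \eqref{eq:cone}. All constants below depend only on the game and the cone. Consider the continuous round from $w$. By compactness and homogeneity, each of its durations is at least a positive constant times $\xi_+$. At each switch, the same is true of the absolute values of the three nonvanishing switching functions. The vanishing one has the same nonzero slope before and after the switch.

For large $\xi_+$, induction over the eight cells now shows that the DFP visits the same cells, with each switching time changed by $O(1)$. It therefore reenters $11$ with $p$ within one step of zero and with state $Mw+O(1)$. Since $\lambda_+$ exceeds $1$ and both other eigenvalues, this state lies in $\mathcal C$ and has a larger $\xi_+$, provided $\xi_+$ is large enough. So the rounds repeat forever.

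This applies to any DFP started at a large multiple of the point $(X_0,Y_0)$ constructed for $\Gamma_+$, since it plays $11$ after at most one step. Its belief $y(t)$ visits each of the disjoint compact sets $Z^A_1$ and $Z^A_3$ infinitely often, and so does not converge. \qed

\end{document}
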